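# Exact learning of sums of monotone terms is hardest at the powers of n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of function value queries needed to identify a sum of $s$ monotone terms over $n$ variables. Nakamura and Abe showed that $O(ns)$ queries suffice, while counting gives a lower bound of $\Omega(ns/\log s)$. We ask for which $s$ their algorithm is optimal. For $s=n^\alpha$ with $\alpha>0$ fixed, we prove that the randomized query complexity is $\Theta(ns)$ if and only if $\alpha\le 1$ or $\alpha$ is an integer. For every other $\alpha$, we give an algorithm making $O(ns\log\log n/\log n)$ queries, within a factor $\log\log n$ of the counting bound. Nothing is assumed about the lengths or overlaps of the terms. The algorithm first determines each term up to $n^\delta$ variables, and then removes the remaining errors by a recursion on the integer part of $\alpha$.

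## 1. Introduction

We consider the problem of identifying a sum of monotone terms from its values at assignments chosen by the learner. In other words, the target is a monotone DNF formula, and a query returns the number of satisfied terms. The same problem arises as the reconstruction of a hypergraph from edge counts, and of an unweighted coverage function from its values. Let $Q(n,s)$ denote its randomized query complexity for $n$ variables and at most $s$ terms.

Nakamura and Abe [9] gave an algorithm making $O(ns)$ queries, which allows arbitrary nonnegative coefficients, and proved a lower bound of $\Omega(ns/\log s)$. Chakrabarty and Huang [4] obtained the same bounds for coverage functions, the lower one with unit coefficients. To our knowledge, the order $ns$ has been improved only for restricted targets, such as those with short terms [3, 5]. One might expect one of the two bounds to be right throughout. We ask instead *for which numbers of terms* $ns$ queries are necessary.

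The answer depends on where $s$ lies relative to the powers of $n$. We show that, for a fixed integer $t\ge2$, a fixed $\gamma>0$ and $n^{t-1}\le s\le n^{t-\gamma}$,

$$\Omega\Big(n^t+\frac{ns}{\log n}\Big)\ \le\ Q(n,s)\ \le\ O\Big(n^t+\frac{ns\log\log n}{\log n}\Big).\tag{1}$$

Thus the algorithm of [9] is optimal for $n^2$ terms and for $n^3$ terms, but can be beaten by an almost logarithmic factor for $n^{2.5}$ terms.

The lower bound has a simple cause. About $n^{t-1}$ terms can be arranged like the cells of a Latin hypercube, so that a useful query tests just one candidate term and succeeds with probability about $1/n$. Our main work is to show that, between the powers of $n$, no arrangement is this hard.

The new algorithm is randomized, uses exponential computation time, and is proved only for unit coefficients, with repeated terms allowed. The lower bounds also apply to the weighted class of [9]. Section 5 compares our results with earlier work.

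## 2. Preliminaries

We identify a monotone term with the subset of $[n]=\{1,\dots,n\}$ indexing the variables that it *omits*, and call this set a *row*. A sum of terms is then a multiset $Y$ of rows, called a *table*. Setting exactly the variables in $S$ to 0 gives the value

$$f_Y(S)=|\{y\in Y:S\subseteq y\}|.$$

We also view $Y$ as a 0–1 matrix with $n$ columns. We write $Y|_T$ for the multiset of *traces* $y\cap T$, and $\operatorname{dist}$ for Hamming distance. Formally, $Q(n,s)$ is the least number of queries with which a randomized algorithm identifies every table of at most $s$ rows with probability at least $2/3$.

We put $\lambda=\log_2 n$ and take $n$ sufficiently large. In Section 3 all tables have $n^{O(1)}$ rows, and implied constants may depend on the fixed exponents. A *sample at rate $\rho$* includes each element independently with probability $\rho$. An event holds *w.h.p.* if it fails with probability $n^{-\omega(1)}$. An algorithm that exceeds its query bound is stopped.

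The following form of the $O(ns)$ algorithm is from [4].

**Lemma 2.1.** *Given $Y|_T$ and $j\notin T$, one can learn $Y|_{T\cup\{j\}}$ with at most $|Y|$ queries.*

**Proof.** Let $m_\xi$ count the rows with trace $\xi$ that contain $j$. The equations $f_Y(\xi\cup\{j\})=\sum_{\xi'\supseteq\xi}m_{\xi'}$, one for each distinct trace, form a triangular system. □

We also need some facts about lattices. Write $\operatorname{rk}L$ for the rank and $L^*$ for the dual, and let $\det\{0\}=1$. A sublattice $L'\subseteq L$ is *primitive* if $L'=L\cap\operatorname{span}L'$. The first two facts are standard.

**(L1)** Sublattices $L,L'$ of a common lattice satisfy $\det(L\cap L')\det(L+L')\le\det L\det L'$.

**(L2)** If $L'$ is primitive in $L$, the projection $L/L'$ of $L$ orthogonally to $L'$ is a lattice. Its determinant is $\det L/\det L'$ and its dual is $L^*\cap L'^\perp$.

**(L3)** (Banaszczyk [1]) If a lattice of rank $k$ has no nonzero vector shorter than $r$, its dual has $k$ linearly independent vectors of length at most $k/r$.

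**(L4)** (Regev and Stephens-Davidowitz [11]) If $L$ has rank $k$ and all its sublattices have determinant at least 1, then $\sum_{x\in L}\exp(-100\pi(\log k+2)^2\|x\|^2)\le3/2$. Consequently, if $k=n^{O(1)}$ and every sublattice $L'$ has $\det L'\ge\sigma^{\operatorname{rk}L'}$, then $L$ has $2^{O(1+\lambda^2r^2/\sigma^2)}$ vectors of length at most $r$.

## 3. The case between two powers of n

In this section we prove the upper bound in (1).

**Theorem 3.1.** *Fix an integer $t\ge2$ and $0<\gamma<1$. A sum of $s\le n^{t-\gamma}$ monotone terms can be learned exactly, w.h.p., with $O(n^t+ns\log\log n/\log n)$ function value queries.*

**Proof.** We use two lemmas. The first is proved in Section 3.1 and the second in Sections 3.2–3.4.

**Lemma 3.1.** *For every integer $t\ge0$ and $0<\gamma<1$ there is $\delta=\delta(t,\gamma)>0$ with the following property. Suppose that $|X|\le n^{t-\gamma}$, and that every row of $X$ is within distance $n^\delta$ of a member of a known list $Z$ of $n^{O(1)}$ sets. Then $X$ can be learned w.h.p. with $O(n^t+n^{1-\delta}|X|)$ queries.*

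**Lemma 3.2.** *Fix $\delta>0$, and let $Y$ have $s\ge n$ rows. With $O(ns\log\lambda/\lambda)$ queries one can find, w.h.p., a list of $s$ sets such that every row of $Y$ is within distance $n^\delta$ of one of them.*

The query $f_Y(\emptyset)$ gives $s$. If $s<n$, apply Lemma 2.1 to each column in turn. Otherwise apply Lemma 3.2 with $\delta=\delta(t,\gamma)$, followed by Lemma 3.1. □

### 3.1. Correcting an approximation

Suppose we know, for each row, a subset that misses only a few of its elements. The rows in which a given column has been missed then form a table of roughly $|X|/n$ rows, which we can query and learn recursively.

The difficulty is to certify that the predicted elements really belong to the rows. Procedure Correct (Fig. 1) either certifies almost all of them, or finds a much smaller table that can be learned and deleted. Its notation is defined in the proof.

```
procedure Correct(t, γ, X, Z)
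begin
  A := a sample of the columns at rate n^(-δ); learn X|A
  for each distinct trace ξ in X|A
    z_ξ := a member of Z within distance n^δ of ξ on A
    while at least n^(10κ) columns of z_ξ are doubtful
      choose J by Claim 3.1
      learn X_J recursively and delete it from X
    end while
    C_ξ := the columns of z_ξ that are not doubtful
  end for
  T := A
  for each column j outside A
    if |X^j| ≤ n^(t-1-γ/2) then Correct(t-1, γ/2, X^j, X|T)
    else learn column j by Lemma 2.1
    T := T ∪ {j}
  end for
  return(X|T together with the deleted rows)
end
```

Fig. 1. Procedure Correct.

**Proof of Lemma 3.1.** We use induction on $t$. For $t=0$ the table is empty, and we take $\delta=1$. For $t\ge1$ put

$$\kappa=\tfrac1{20}\min\{\gamma/2,\ \delta(t-1,\gamma/2)\},\qquad \delta=\min\big(\{\kappa/4\}\cup\{\delta(i,\kappa):1\le i<t\}\big).$$

Let $s_0$ be the initial size of $X$. Call a number *safe* if it lies in $[n^{i-1+\kappa},n^{i-\kappa}]$ for some integer $i\ge1$.

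W.h.p. $|A|\le2n^{1-\delta}$, so learning $X|_A$ costs $O(n^{1-\delta}s_0)$ queries. Also, w.h.p., every set $y\triangle z$ or $y\setminus y'$ (with $y,y'\in X$ and $z\in Z$) of size greater than $n^{3\delta}$ has more than $n^\delta$ elements in $A$. The sets $z_\xi$ exist by hypothesis, and it follows that

$$\operatorname{dist}(y,z_\xi)\le n^{3\delta}\ \text{ if }y\cap A=\xi,\qquad |z_\xi\setminus y'|\le2n^{3\delta}\le n^\kappa\ \text{ if }y'\supseteq\xi.\tag{2}$$

Fix $\xi$. For $J\subseteq z_\xi$, let $X_J$ consist of the undeleted rows that contain $\xi$ but not all of $J$. Deleted rows are known and can be subtracted from every answer. We can therefore simulate queries to $X_J$ by

$$f_{X_J}(S)=f_X(S\cup\xi)-f_X(S\cup\xi\cup J).$$

Call $j\in z_\xi$ *doubtful* if $X_{\{j\}}$ is nonempty. Since $X_J$ is nonempty exactly when $J$ contains a doubtful column, binary search finds doubtful columns with $O(\lambda)$ queries each. We stop searching when $\lceil n^{10\kappa}\rceil$ have been found.

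**Claim 3.1.** *Given $\lceil n^{10\kappa}\rceil$ doubtful columns, $O(n^{10\kappa})$ queries find a set $J$ such that $|X_J|$ is safe and at most $n^{-\kappa}s_0$.*

**Proof.** For some $m\ge1$, at least $n^{9\kappa}$ of these columns satisfy $m\le|X_{\{j\}}|<2m$. Add them to $J$ one at a time. The size of $X_J$ starts below $2m$ and at most triples at each step. By (2), a row belongs to at most $n^\kappa$ of the tables $X_{\{j\}}$, so the final size is at least $mn^{8\kappa}$. In particular $mn^{7\kappa}\le n^{-\kappa}s_0$.

The interval $[2m,mn^{7\kappa}]$ meets at most one of the unsafe intervals $(n^{i-\kappa},n^{i+\kappa})$. It therefore contains an interval $[x,3x]$ of safe numbers, which the size of $X_J$ cannot skip. □

**Proof of Lemma 3.1 (continued).** Suppose $|X_J|\in[n^{i-1+\kappa},n^{i-\kappa}]$. If $i<t$, we learn $X_J$ with parameters $(i,\kappa)$. If $i=t$, we use $(t,\gamma)$ again. The list $Z$ is unchanged. Calls of the second kind reduce the size by a factor $n^\kappa$, so their depth is at most $t/\kappa$. By induction on $t$ and on this depth, the call costs

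$$O(n^i+n^{1-\delta}|X_J|)=O(n^{1-\delta}|X_J|).$$

The deleted tables are disjoint, and there are at most $2s_0$ searches, each costing $O(\lambda n^{10\kappa})$. Hence the first loop costs $O(n^{1-\delta}s_0)$.

After that loop, every remaining row $y$ satisfies

$$C_{y\cap A}\subseteq y,\qquad |y\setminus C_{y\cap A}|\le2n^{10\kappa}.\tag{3}$$

Suppose $X|_T$ is known, where $A\subseteq T$ and $j\notin T$. Define the multiset

$$X^j=\{y\cap T:\ y\in X,\ j\in y\setminus C_{y\cap A}\}.$$

For $S\subseteq T$, we obtain $f_{X^j}(S)$ from $f_X(S\cup\{j\})$ by subtracting the known number of rows $y\supseteq S$ with $j\in C_{y\cap A}$. For other $S$ the answer is 0. Every row of $X^j$ belongs to the known list $X|_T$, and the two tables together determine $X|_{T\cup\{j\}}$.

If $|X^j|\le n^{t-1-\gamma/2}$, the recursive call costs $O(n^{t-1}+n^{1-20\kappa}|X^j|)$. Otherwise Lemma 2.1 costs at most $n^{t-\gamma}\le n^{1-\gamma/2}|X^j|$, which satisfies the same bound. By (3), $\sum_j|X^j|\le2n^{10\kappa}s_0$. Thus the second loop costs $O(n^t+n^{1-10\kappa}s_0)$.

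The whole recursion has constant depth, so the simulations lose only a constant factor. It makes polynomially many calls, and w.h.p. all of them succeed. □

### 3.2. Entries and blocks

We now begin the proof of Lemma 3.2. Assume $\delta\le1/2$ and put $\eta=\delta/5$. Draw independent samples $A,A'$ of the columns at rate $1/\lambda$, and learn $Y|_{A\cup A'}$ with $O(ns/\lambda)$ queries. Number the rows of $Y$ to agree with the learner's list of traces.

A query cannot in general read one entry of $Y$, since a row may be contained in many others. We can, however, read the entries of a nearby matrix.

**Lemma 3.3.** *W.h.p. there is a matrix $\tilde Y$, each entry of which can be computed with $O(1)$ queries, whose rows are within distance $n^\eta$ of the corresponding rows of $Y$.*

**Proof.** Let $\theta=n^{-\eta/2}$. For a collection $U$ of rows, let $z(U)$ be the set of columns belonging to at least $(1-\theta)|U|$ of them. Fix a row $y$ and start with $U=Y$. While $z(U)$ and $y$ differ at some $a\in A$, discard from $U$ the rows that differ from $y$ at $a$. At the end put $\tilde y=z(U)$.

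A step with $a\in y$ multiplies $|U|$ by at most $1-\theta$. A step with $a\notin y$ multiplies it by at most $\theta$. Since $y$ is never discarded, there are $O(\lambda/\theta)$ steps of the first kind and $O(1)$ of the second. Inclusion–exclusion over the steps of the second kind counts the rows of $U$ containing any given column with $O(1)$ queries.

There are $2^{O(\lambda^2/\theta)}$ choices of a row and a sequence of steps. For any choice with $\operatorname{dist}(y,z(U))>n^\eta$, the probability that $A$ misses $y\triangle z(U)$ is at most $\exp(-n^\eta/\lambda)$. A union bound finishes the proof. □

This reduces approximation to finding a short list of candidates.

**Lemma 3.4.** *Suppose a known family $\mathcal H$ contains the restriction of $Y$ to a known set of at least $s-s/\lambda^2$ rows. Then $O(ns/\lambda^2)$ queries give, w.h.p., a matrix within distance $O(\lambda^2\log|\mathcal H|+sn^\eta)$ of $Y$.*

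**Proof.** Read the other rows from $\tilde Y$. On the given rows, read a sample of the entries of $\tilde Y$ at rate $\lambda^{-2}$, and choose a member of $\mathcal H$ with the fewest disagreements on it. W.h.p. $Y$ has at most $2sn^\eta/\lambda^2$ disagreements.

Put $\Delta=16\lambda^2\log|\mathcal H|+5sn^\eta$. A member at distance at least $\Delta$ from $\tilde Y$ has at least $\Delta/(2\lambda^2)$ disagreements, except with probability $\exp(-\Delta/(8\lambda^2))$. Hence w.h.p. no such member is chosen. □

To count candidates, we divide the rows into blocks.

**Lemma 3.5.** *W.h.p., for every $b\ge1$, one can compute from $Y|_A$ a sequence of disjoint blocks $B$ of rows, and sets $S_B\subseteq A$, with the following properties.*

1. *Each block has at least $b$ rows, and fewer than $b$ rows are left over.*
2. *The rows containing $S_B$ are those of $B$ and some rows of earlier blocks.*
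3. *In a block of $N$ rows, at most $8nb+2\lambda^3N$ entries differ from the majority of their column in the block.*

**Proof.** Repeatedly choose a maximal $S_B\subseteq A$ contained in at least $b$ remaining rows, and remove all those rows as a block. This gives properties 1 and 2.

Each $a\in A$ belongs either to all rows of $B$ or to fewer than $b$. W.h.p. $|A|\le2n/\lambda$, and $|y\setminus y'|\le2\lambda|A\cap(y\setminus y')|+\lambda^3$ for all rows $y,y'$. Therefore

$$\sum_{y,y'\in B}|y\setminus y'|\le4nbN+\lambda^3N^2.$$

A column with $k$ minority entries contributes $k(N-k)\ge kN/2$ to this sum, which gives property 3. □

The number of $N\times n$ matrices with property 3 is at most

$$2^{O(\lambda nb+\lambda^4N)}.\tag{4}$$

We call $f_Y(S_B\cup\{a,j\})$ a *block query*. It returns the inner product of columns $a$ and $j$ over a known set of rows. A candidate matrix is *consistent* if it has the same inner products over these sets for the block queries made.

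By property 2, once the earlier blocks of a consistent candidate are fixed, the queried inner products within $B$ are fixed too. We can thus count consistent candidates block by block, although the learner need not know any block exactly.

### 3.3. A first approximation

We use known columns as coin weighings for the unknown ones. The next lemma says that a column either makes progress as a further weighing, or is nearly determined by the weighings already chosen.

Let $n^{1/4}\le N\le n^{1/2}$, $\sigma=\lambda^{23}$ and $q=N^{1/4}$. For a lattice $L\subseteq\mathbb Z^N$ put $\Phi(L)=\sigma^{\operatorname{rk}L}/\det L$. Since $(\det L)^2$ is a positive integer, $\Phi$ attains a maximum among the sublattices of any $\Lambda\subseteq\mathbb Z^N$. Every maximizer is primitive in $\Lambda$. By (L1),

$$\Phi(L\cap L')\,\Phi(L+L')\ge\Phi(L)\,\Phi(L'),\tag{5}$$

so maximizers are closed under intersection. Call the smallest maximizer $L$ the *core* of $\Lambda$, and put $\Psi(\Lambda)=2^{\operatorname{rk}L}\Phi(L)$.

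Given a sequence of vectors in $\{0,1\}^N$, let $\Lambda$ consist of the integer vectors orthogonal to all of them. Call $c\in\{0,1\}^N$ *tame* for the sequence if $\Psi(\Lambda\cap c^\perp)>\Psi(\Lambda)/q$.

**Lemma 3.6.**

1. *A sequence in which no vector is tame for its predecessors has length $O(N\log\lambda/\lambda)$.*
2. *For any sequence, at most $2^{O(N/\lambda^{44})}$ tame vectors have prescribed inner products with its members.*

**Proof.** Part 1 follows from $1\le\Psi\le(2\sigma)^N$.

For part 2, let $L$ be the core of $\Lambda$. Let $c$ be tame, and let $L'$ be the core of $\Lambda\cap c^\perp$. By (5), $\Phi(L\cap L')\ge\Phi(L')$, so $L'\subseteq L$. Both are primitive in $\mathbb Z^N$. Put $k=\operatorname{rk}L-\operatorname{rk}L'$. Tameness and $\Phi(L')\le\Phi(L)$ give

$$2^k<q,\qquad \Phi(L')>\Phi(L)/q.$$

We first count the possible lattices $L'$. If $x$ is a nonzero vector of $L/L'$, the preimage of $\mathbb Zx$ in $L$ has $\Phi$-value $\Phi(L')\sigma/\|x\|$. This is at most $\Phi(L)$, so $\|x\|\ge\sigma/q$. By (L2) and (L3), $L^*\cap L'^\perp$ contains $k$ independent vectors of length at most $kq/\sigma$. These vectors determine $L'$.

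Every primitive sublattice of $L^*$ has the form $L^*\cap L''^\perp$ with $L''$ primitive in $L$. Its determinant is $\det L''/\det L\ge\sigma^{-(\operatorname{rk}L-\operatorname{rk}L'')}$, because $\Phi(L'')\le\Phi(L)$. Thus (L4) applies to $L^*$ with $1/\sigma$ in place of $\sigma$. Each of the $k$ vectors has $2^{O(\lambda^2k^2q^2)}$ choices, so there are $2^{O(\lambda^5\sqrt N)}$ choices of $L'$.

Now fix $L'$, and fix one vector $c_0\in\{0,1\}^N$ with the prescribed inner products. The vector $c-c_0$ belongs to $\Lambda$ and has length at most $\sqrt N$. By maximality of $\Phi(L)$, every rank-$r$ sublattice of $\Lambda/L$ has determinant at least $\sigma^r$. By (L4), the projection of $c-c_0$ to $\Lambda/L$ has $2^{O(N\lambda^2/\sigma^2)}=2^{O(N/\lambda^{44})}$ choices.

Given this projection, the condition $c\perp L'$ confines $c$ to an affine space of dimension $k$. Such a space contains at most $2^k<q$ points of $\{0,1\}^N$. Multiplying the three bounds proves part 2. □

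**Lemma 3.7.** *With $O(ns\log\lambda/\lambda)$ queries one can find, w.h.p., a matrix within distance $ns/\lambda^{40}$ of $Y$.*

**Proof.** Form blocks with $b=n^{1/4}$. In each block with $N\le\sqrt n$ rows, build a sequence by appending columns from $A'$ that are not tame, until none remains. Make the block query for each chosen column $a$ and every $j\in[n]$. Lemma 3.6 gives the stated query bound.

W.h.p. at most $n^{3/4}$ columns of the block are not tame for the final sequence. Indeed, the block is determined by $Y$ and $A$, and tameness is unaffected by renumbering its rows. There are at most $(n+1)^{\sqrt n}$ possible sequences. For one that leaves more than $n^{3/4}$ columns not tame, $A'$ misses all those columns with probability at most $\exp(-n^{3/4}/\lambda)$.

Let $\mathcal H$ consist of the consistent candidates that agree with $Y$ on $A'$, have property 3, and have at most $n^{3/4}$ columns that are not tame in each block with $N\le\sqrt n$. Given the earlier blocks, such a block has $2^{O(n^{3/4}N+nN/\lambda^{44})}$ choices. By (4), a larger block has $2^{O(\lambda n^{3/4}N)}$ choices. Hence $\log|\mathcal H|=O(ns/\lambda^{44})$, and Lemma 3.4 applies. □

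### 3.4. Improving the approximation

Once the errors are sparse, their number can be halved cheaply.

**Lemma 3.8.** *Let $n^{3\eta-1}\le p\le\lambda^{-40}$ and $P=pns$. Given a matrix $\hat Y$ within distance $P$ of $Y$, one can find w.h.p. a matrix within distance $P/2$ using $O(ns/\lambda^2)$ queries.*

**Proof.** Put $\mu=\lambda^2p$ and $\tau=\lambda^8$. For sets $I$ of rows and $J$ of columns, the *price* of the rectangle $I\times J$ is

$$\mu|I||J|+\tau(|I|+|J|).$$

A set of positions is *thin* if no rectangle contains more of them than its price. We first make the errors nearly thin, and then show that inner products leave few possibilities for thin errors.

**Claim 3.2.** *With $O(ns/\lambda^2)$ queries we can modify $\hat Y$ so that, w.h.p., its errors consist of a thin set and at most $2P/\lambda^4$ other positions.*

**Proof.** Let $E$ be the set where $\hat Y$ and $\tilde Y$ differ, so $|E|\le2P$. Read $\tilde Y$ on a sample $R$ at rate $\rho=\lambda^{-2}$. W.h.p. $|E\cap R|\le3\rho P$.

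Choose rectangles one at a time, as long as some rectangle contains more than $\rho/2$ times its price in uncovered elements of $E\cap R$. Their total price is at most $6P$, so their total area is at most $6ns/\lambda^2$. Replace $\hat Y$ by $\tilde Y$ on them.

For the analysis, continue choosing rectangles as long as one contains more than its price in uncovered elements of $E$. Let $D$ be the set of elements of $E$ newly covered in this second phase. The part of $E$ still uncovered is thin. The second phase has total price at most $|D|$, so the stopping rule of the first phase gives $|D\cap R|\le\rho|D|/2$.

The two lists of rectangles involve at most $8P/\tau$ row and column indices, counted with repetition. Hence $D$ belongs to a family of $2^{O(P/\lambda^7)}$ sets that does not depend on $R$. A fixed set $D$ of size at least $P/\lambda^4$ satisfies $|D\cap R|\le\rho|D|/2$ with probability at most $\exp(-P/(8\lambda^6))$. Thus w.h.p. $|D|<P/\lambda^4$. Finally, $\operatorname{dist}(Y,\tilde Y)\le sn^\eta\le P/\lambda^4$, and subsets of thin sets are thin. □

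**Claim 3.3.** *Let $m\le N\le s$, $\mu N\le m/\lambda^{33}$ and $\mu m\ge\lambda^{41}$. Fix $\hat X\in\{0,1\}^{N\times m}$ and an $m\times m$ matrix $G$. At most $2^{O(\mu Nm/\lambda^5)}$ matrices $X\in\{0,1\}^{N\times m}$ satisfy $X^{\mathsf T}X=G$ and differ from $\hat X$ on a thin set.*

**Proof.** Put $\varepsilon=\lambda^{-6}$ and $d=4\mu N$. Call a position where $X$ and $\hat X$ differ an error. Thinness implies the following for every set $I$ of rows.

(∗) *The columns with more than $2(\mu|I|+\tau)$ errors in $I$ have at most $2\tau|I|$ errors in $I$ altogether.*

In particular, the columns with more than $d$ errors contain at most $2\tau N$ errors. Specifying these takes $O(\tau N\lambda)$ bits, which is within the claimed bound. After absorbing them into $\hat X$, we may assume that every column has at most $d$ errors.

Let $X$ be uniform on the matrices to be counted, with columns $X_a$. We bound its entropy $H(X)$. Note that a random subset of $[N]$ with mean size $x$ has entropy $O((x+1)\lambda)$.

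*Step 1: making two columns nearly independent.* Choose independent uniform indices $a_1,a_2,\dots$. Let $W_k$ record the first $k$ indices and their columns, and put $h_k=\mathbb E_aH(X_a\mid W_k)$. Since $h_0=O(d\lambda)$, some $k\le\varepsilon m$ satisfies

$$\mathbb E_{a,j}\,I(X_a;X_j\mid W_k)=h_k-h_{k+1}=O\big(d\lambda/(\varepsilon m)\big).$$

Write $W=W_k$. Given $W$, choose $a$ uniformly and draw $c$ from the conditional law of $X_a$. Let $(j,x)$ be a conditionally independent copy of $(a,c)$.

The actual columns always satisfy $\langle X_a,X_j\rangle=G_{aj}$. If an event has probability 1 under a joint law and $1-\beta$ under the product of its marginals, the mutual information is at least $-\log(1-\beta)\ge\beta$. Averaging gives

$$\beta:=\Pr[\langle c,x\rangle\ne G_{aj}]=O\big(d\lambda/(\varepsilon m)\big).\tag{6}$$

*Step 2: resampling a column.* Draw a sample $R\subseteq[N]$ at rate $\varepsilon$. Let $c'$ be a conditionally independent copy of $c$ given $(W,a,R,c|_R)$. Then $(W,a,R,c')$ has the same law as $(W,a,R,c)$. Put $u=c-c'$, and let $|u|$ be the size of its support.

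Given $W,a,R$, the entropy of $c|_R$ is $O(\varepsilon d\lambda)$. The remaining entropy of $c$ is unchanged by revealing $c'$, and is therefore $O((\mathbb E|u|+1)\lambda)$. Since $I(X;W)=O(\varepsilon md\lambda)$, we obtain

$$H(X)\le I(X;W)+mH(c\mid W,a)=O\big(m\lambda(\varepsilon d+\mathbb E|u|)\big).\tag{7}$$

It remains to show that $\mathbb E|u|=O(\varepsilon d)$. Construct $v=x-x'$ in the same way, so that $u$ and $v$ are independent and identically distributed given $W$. Conditionally on $W$,

$$\mathbb E\langle u,v\rangle^2=\sum_{i,i'}(\mathbb Eu_iu_{i'})^2\ge\sum_i(\mathbb Eu_i^2)^2\ge(\mathbb E|u|)^2/N.\tag{8}$$

By convexity, the inequality between the two ends also holds without conditioning.

*Step 3: bounding the inner product.* If $\langle u,v\rangle\ne0$, one of the four inner products between $c,c'$ and $x,x'$ differs from $G_{aj}$. This has probability at most $4\beta$.

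Fix $W$ and $v$. Let $I$ be the support of $v$, so $|I|\le2d$. Let $g$ and $g'$ count the errors of $c$ and $c'$ in $I$. Since $u$ vanishes on $R$,

$$\langle u,v\rangle=\sum_i\Big(1-\frac{1_R(i)}\varepsilon\Big)v_i(c_i-\hat X_{ia})-\sum_i\Big(1-\frac{1_R(i)}\varepsilon\Big)v_i(c'_i-\hat X_{ia}).$$

Given $(a,c)$, the first sum has $g$ nonzero terms. They are independent, have mean zero, and each ranges over an interval of length $1/\varepsilon$. The same holds for the second sum given $(a,c')$, with $g'$ terms. By Hoeffding's inequality, w.h.p.

$$\langle u,v\rangle^2\le2(g+g')\lambda^2/\varepsilon^2.$$

Put $\ell=2(2\mu d+\tau)$. By (∗), $\mathbb E[g\,1_{g>\ell}]\le4\tau d/m$, and likewise for $g'$. Since always $|\langle u,v\rangle|\le N$, averaging and using (6) gives

$$\mathbb E\langle u,v\rangle^2=O\Big(\frac{\lambda^2}{\varepsilon^2}\Big(\ell\beta+\frac{\tau d}m\Big)\Big)=O\Big(\lambda^{21}\frac{(\mu d+\tau)d}m\Big).$$

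Together with (8), this yields

$$\Big(\frac{\mathbb E|u|}d\Big)^2=O\Big(\lambda^{21}\Big(\frac{\mu N}m+\frac\tau{\mu m}\Big)\Big)=O(\lambda^{-12})=O(\varepsilon^2).$$

The claim follows from (7). □

**Proof of Lemma 3.8 (continued).** Apply Claim 3.2, and form blocks with $b=n^\eta/p$. Note that $b\le n^{1-2\eta}\le s/\lambda^2$.

For a block with $N\le n^{1-\eta}/p$ rows, put $m_0=\lceil\min(N,n)/\lambda^2\rceil$. Divide the columns into groups of sizes between $m_0$ and $2m_0$. Make the block queries for all pairs within each group, including equal pairs. Over all blocks this costs $O(ns/\lambda^2)$ queries. A group of size $m$ meets the conditions of Claim 3.3, since

$$\mu N/m\le\lambda^4p\max(1,N/n)\le\lambda^{-33},\qquad \mu m\ge p\min(N,n)\ge n^\eta.$$

Let $\mathcal H$ consist of the consistent candidates that have property 3 and differ from $\hat Y$ as in Claim 3.2. To count them, first specify the exceptional positions, using $O(P/\lambda^3)$ bits. Then proceed block by block.

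By Claim 3.3, the queried blocks need $O(\mu ns/\lambda^5)=O(P/\lambda^3)$ bits altogether. Every other block has $nb\le Nn^{2\eta}$, so by (4) those blocks need $O(\lambda sn^{2\eta})=O(P/\lambda^3)$ bits. Lemma 3.4 now gives a matrix at distance $O(P/\lambda)$ from $Y$, which is at most $P/2$. □

**Proof of Lemma 3.2.** Apply Lemma 3.7, and then apply Lemma 3.8 at most $\lambda$ times. Within the stated query bound, we obtain $\hat Y$ with $\operatorname{dist}(\hat Y,\tilde Y)\le2sn^{3\eta}$.

Read a final sample of $\tilde Y$ at rate $\lambda^{-2}$. Whenever a row has more than $n^{4\eta}$ sampled disagreements, replace it by the whole row of $\tilde Y$. There are at most $2sn^{-\eta}$ such rows, each costing $O(n)$ queries. W.h.p. every other row is within distance $2\lambda^2n^{4\eta}$ of its row in $\tilde Y$. Hence every row is now within distance $n^{5\eta}=n^\delta$ of its row in $Y$. □

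## 4. The case of a power of n

We now give the lower bounds. Part 2 below is the new one. Part 1 adapts the bound for learning a partition from same-class queries [12], and part 3 is the counting bound of [4, 9].

**Theorem 4.1.**

1. *If $1\le s\le n$, then $Q(n,s)=\Omega(ns)$.*
2. *For integers $t\ge1$ and $m$ with $2e4^t<m\le n/(t+1)$, we have $Q(n,m^t)\ge m^{t+1}/(2e4^t)$. In particular, $Q(n,s)=\Omega(ns)$ when $t$ is fixed and $s=\Theta(n^t)$.*
3. *If $1\le s\le2^{n/2}$, then $Q(n,s)=\Omega(ns/\log(s+1))$.*

**Proof.** For any family of targets, we may fix the learner's random choices so that it identifies at least two thirds of them. We use the fact that a binary decision tree of depth $l\ge r$, with at most $r$ answers 1 on any path, has at most $\sum_{i\le r}\binom li\le(el/r)^r$ leaves.

*Part 2.* Take $t+1$ disjoint groups of $m$ columns, and put $r=m^t$. Each function $\varphi:[m]^t\to[m]$ defines a table with one row for each $x\in[m]^t$. That row contains column $x_i$ of group $i$ for $i\le t$, and column $\varphi(x)$ of the last group. There are $m^r$ such tables.

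Tell the learner the $t+1$ tables obtained by deleting one group. One of them does not depend on $\varphi$. Each of the others is a multiset of $r$ rows from $r$ possibilities, so there are at most $4^{tr}$ outcomes.

These tables answer every query that misses a group. A query containing two columns of one group, or an unused column, has answer 0. Every other query has answer 0 or 1, and exactly $r$ of them have answer 1. We may assume that no query is repeated. If $l$ is the larger of $r$ and the number of queries, then

$$\tfrac23m^r\le4^{tr}(el/r)^r.$$

Hence $l\ge rm/(2e4^t)>r$, as required. The statement for $s=\Theta(n^t)$ follows because $Q(n,s)$ is nondecreasing in $s$.

*Part 3.* There are at least $\binom{2^n}s\ge2^{ns/2}$ tables, and each query has at most $s+1$ answers.

*Part 1.* By part 3 and monotonicity, we may assume $6\le s\le n/2$. Consider the $s^{n-s}$ tables whose rows partition $[n]$, with column $i$ in row $i$ for $i\le s$. A nonempty query has answer 1 if it lies in one row, and 0 otherwise.

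Join two columns when they occur together in a query answered 1. Queries inside a connected component can be skipped, and any other answer 1 merges components. Thus a path has at most $r=n-s$ answers 1. With $l$ as above, $\tfrac23s^r\le(el/r)^r$, which gives $l\ge rs/(2e)>r$. □

**Corollary 4.1.** *The bounds (1) hold. For fixed $\alpha>0$ and $s=\lfloor n^\alpha\rfloor$, we have $Q(n,s)=\Theta(ns)$ if and only if $\alpha\le1$ or $\alpha$ is an integer.*

**Proof.** Combine Lemma 2.1, Theorem 3.1 and Theorem 4.1, using monotonicity in $s$. □

## 5. Remarks

Table 1 collects the bounds for polynomially many terms. It refines the $k$-term entry for summation in Table 1 of [9].

Table 1. Order of the number of queries for a sum of $s$ monotone terms, with $t\ge1$ and $\gamma>0$ fixed.

| Number of terms | Lower bound | Upper bound |
|---|---|---|
| $s\le n$ | $ns$ (after [12]) | $ns$ [9] |
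| $s=\Theta(n^t)$ | $ns$ (Theorem 4.1) | $ns$ [9] |
| $n^t\le s\le n^t\log n/\log\log n$ | $n^{t+1}$ (Theorem 4.1) | $n^{t+1}$ (Theorem 3.1) |
| $n^t\log n\le s\le n^{t+1-\gamma}$ | $ns/\log n$ [4, 9] | $ns\log\log n/\log n$ (Theorem 3.1) |

The third row shows that, starting from a power of $n$, the number of terms can grow by an almost logarithmic factor while the complexity changes only by a constant factor.

The bound $O(ns)$ also appears in the work of Wendler et al. [14] on sparse set functions. For terms of constant length, Bshouty and Mazzawi [3] obtain $O(s\log n/\log s)$ nonadaptive queries. For terms of length at most $d$, Erginbas et al. [5] obtain $O(sd\log(n/d))$ queries, which is of order $ns$ when $d=n/2$. These results allow weights, but give no saving in order for unrestricted terms.

Several of our tools have familiar sources. Lemma 3.3 is a sample compression argument [8], and Lemma 3.4 is a form of Occam's razor [2]. The core in Section 3.3 is a member of the canonical filtration of a lattice [7, 11]. Step 1 of Claim 3.3 is the conditioning argument used in correlation rounding [10], and (8) is Welch's inequality [13]. Counting binary matrices with prescribed inner products is also the subject of Ferber, Jain and Zhao [6], who use anti-concentration inequalities.

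We have not removed the factor $\log\log n$ in (1), nor determined the complexity just below a power of $n$, where $s=n^{t-o(1)}$ and $s=o(n^t)$. We also do not know whether Theorem 3.1 can be achieved deterministically, in polynomial time, or with arbitrary positive coefficients.

## References

[1] W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* **296** (1993) 625–635.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, Occam's razor, *Inform. Process. Lett.* **24** (1987) 377–380.

[3] N.H. Bshouty and H. Mazzawi, Optimal query complexity for reconstructing hypergraphs, in: *Proc. STACS* (2010); arXiv:1001.0405.

[4] D. Chakrabarty and Z. Huang, Testing coverage functions, in: *Proc. ICALP* (2012); arXiv:1205.1587.

[5] Y.E. Erginbas, J.S. Kang, E. Polito and K. Ramchandran, Adaptive sparse Möbius transforms for learning polynomials, arXiv:2602.06246 (2026).

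[6] A. Ferber, V. Jain and Y. Zhao, On the number of Hadamard matrices via anti-concentration, arXiv:1808.07222 (2018).

[7] D.R. Grayson, Reduction theory using semistability, *Comment. Math. Helv.* **59** (1984) 600–634.

[8] N. Littlestone and M.K. Warmuth, Relating data compression and learnability, manuscript (1986).

[9] A. Nakamura and N. Abe, Exact learning of linear combinations of monotone terms from function value queries, *Theoret. Comput. Sci.* **137** (1995) 159–176.

[10] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: *Proc. SODA* (2012).

[11] O. Regev and N. Stephens-Davidowitz, A reverse Minkowski theorem, *Ann. of Math.* **199** (2024) 1–49.

[12] L. Reyzin and N. Srivastava, Learning and verifying graphs using queries with a focus on edge counting, in: *Proc. ALT* (2007).

[13] L.R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* **20** (1974) 397–399.

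[14] C. Wendler, A. Amrollahi, B. Seifert, A. Krause and M. Püschel, Learning set functions that are sparse in non-orthogonal Fourier bases, in: *Proc. AAAI* (2021).
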